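# The Number of Limits Needed for the Split Common Fixed Point Problem with a Negligible Set of Faulty Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common fixed point problem for two countable families of nonexpansive operators on separable Hilbert spaces, linked by a nonzero bounded linear operator $A$. The constraints on $Ax$ may fail on an unknown set of indices belonging to a given ideal. We prove that a deterministic iteration which uses finitely many evaluations per step, and converges strongly to a solution whenever there is one, exists if and only if the ideal is $F_\sigma$. For the sets of density zero, and for every analytic P-ideal that is not $F_\sigma$, exactly $\operatorname{rank}A+2$ successive limits are needed when the rank is finite, and no number of limits suffices when it is infinite.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real separable Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that $A$ maps into another. Censor and Segal [2] replaced these sets by the common fixed point sets of finitely many operators. Zhang and He [3] passed to two sequences of nonexpansive operators, $U_i$ on $H_1$ and $T_j$ on $H_2$, and considered the problem

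$$x^*\in\bigcap_{i=1}^\infty \operatorname{Fix}(U_i),\qquad Ax^*\in\bigcap_{j=1}^\infty \operatorname{Fix}(T_j). \tag{1.1}$$

Their algorithm is

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)U_i\big(x_n+\gamma A^*(T_i-I)Ax_n\big), \tag{1.2}$$

where $f$ is a contraction, $1=\alpha_0>\alpha_1>\cdots\to0$, and $\sum\alpha_n=\infty$. For $0<\gamma<1/\|A\|^2$, the range used in their proof, it converges strongly to a solution of (1.1) if one exists.

Each constraint keeps a fixed positive weight in (1.2), so a single wrong constraint can spoil the limit. On the real line, let $A=U_i=I$, $T_1\equiv1$, and $T_j\equiv0$ for $j\ge2$. The point $0$ violates only one constraint, yet (1.2) converges to $1-\alpha_1$, which is fixed by no $T_j$.

With infinitely many constraints, one may hope to overrule a negligible set of them without knowing which they are. Let $\mathcal I$ be an *ideal* on $\mathbb N$, that is, a family closed under subsets and finite unions which contains all finite sets but not $\mathbb N$. We consider the problem

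$$x^*\in\bigcap_{i=1}^\infty \operatorname{Fix}(U_i),\qquad \{j: Ax^*\notin \operatorname{Fix}(T_j)\}\in\mathcal I. \tag{1.3}$$

For which ideals does (1.3) admit a convergent algorithm? If there is none, can a solution be reached as an iterated limit

$$x^*=\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\dots,n_h}, \tag{1.4}$$

where each $x_{n_1,\dots,n_h}$ is obtained deterministically from finitely many evaluations? Let $h(A,\mathcal I)$ be the least number of limits that works for all solvable instances. We prove that

$$h(A,\mathcal I)=1\iff \mathcal I\text{ is an }F_\sigma\text{ subset of }2^{\mathbb N}, \tag{1.5}$$

and that, for every analytic P-ideal which is not $F_\sigma$,

$$h(A,\mathcal I)=\operatorname{rank}A+2. \tag{1.6}$$

For example, if $O(n/\log n)$ of the first $n$ constraints may fail, there is a strongly convergent iteration for every $A$. If $o(n)$ of them may fail, then for $A=I$ one needs three limits on the line, four in the plane, and $d+2$ in $\mathbb R^d$. This lower bound already holds for systems of linear inequalities.

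Later work on countable families, such as [4, 5], seeks a point satisfying all the constraints. Methods for inconsistent problems usually seek a compromise, for instance in the least squares sense; see the survey [6]. Finite linear systems with corrupted equations are treated in [7]. In stochastic feasibility [8, 9], the constraints must hold almost surely for a given probability measure, which on $\mathbb N$ specifies the exceptional indices in advance. We know of no earlier study of (1.3).

The number of limits in (1.4) is the solvability complexity index of Hansen [10] and Ben-Artzi et al. [11], here for a problem whose solution need not be unique. The index is three for spectra of general infinite matrices, and arbitrarily large indices occur for decision problems from the arithmetical hierarchy [11]. Colbrook [12] obtained lower bounds for it from the Baire hierarchy, and we use the same link. Le Roux and Pauly [13] showed that choosing a point from a compact convex set becomes harder with the dimension in the sense of Weihrauch reducibility, but one limit solves that problem in every dimension. In (1.6), each dimension costs a further limit.

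## 2. Preliminaries

We write $B(x,\rho)$ for a closed ball and $B_\rho=B(0,\rho)$. Fixed point sets of nonexpansive operators are closed and convex. An *instance* is a pair of sequences $(U_i)$, $(T_j)$ of nonexpansive operators. We put

$$C=\bigcap_i\operatorname{Fix}(U_i),\qquad E(y)=\{j:T_jy\ne y\},\qquad \Omega=\{x\in C:E(Ax)\in\mathcal I\},$$

and call the instance *solvable* if $\Omega\ne\emptyset$.

A *finite procedure* is a deterministic rule that adaptively requests values $U_ix$ or $T_jy$ and, on each solvable instance, returns a point of $H_1$ after finitely many requests. It may depend on $A$ and $\mathcal I$. As for the general algorithms of [11], its computations are unrestricted. A *tower of height* $h\ge1$ is a family of finite procedures indexed by $\mathbb N^h$ such that, on each solvable instance, all the successive limits in (1.4) exist in norm and the last lies in $\Omega$. Thus $h(A,\mathcal I)$ is the least height of a tower, or $\infty$ if there is none.

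We shall repeatedly use one observation. If solvable instances depend on a parameter, and each individual operator is a locally constant function of that parameter, then the output of a finite procedure is locally constant too.

Subsets of $\mathbb N$ are identified with points of the Cantor space $2^{\mathbb N}$. The Borel classes are denoted by $\Sigma^0_n,\Pi^0_n,\Delta^0_n$, so that $\Sigma^0_1$ means open and $\Sigma^0_2$ means $F_\sigma$. A map is *of class* $h\ge 0$ if preimages of open sets are $\Sigma^0_{h+1}$ in its domain.

**Lemma 2.1** (see [16, Sections 22 and 24]). *The following hold for separable metrizable spaces.*

(i) *The preimage of a $\Sigma^0_n$ set under a map of class $a$ is $\Sigma^0_{n+a}$, so classes add under composition. A finite tuple of maps of class $h$ is of class $h$.*

(ii) *A pointwise limit of maps of class $h$ is of class $h+1$. On a subspace of $2^{\mathbb N}$, every map of class $h+1$ is such a limit.*

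(iii) *Let $n\ge2$. Countably many $\Sigma^0_n$ sets can be shrunk to disjoint $\Sigma^0_n$ sets with the same union. Two disjoint $\Pi^0_n$ sets can be separated by a $\Delta^0_n$ set. In $2^{\mathbb N}$ there are two disjoint $\Sigma^0_n$ sets that cannot be so separated.*

A *lower semicontinuous submeasure* is a monotone subadditive map $\varphi:2^{\mathbb N}\to[0,\infty]$ with $\varphi(\emptyset)=0$ and $\varphi(J)=\sup_n\varphi(J\cap[1,n])$. It is then countably subadditive. Set

$$\varphi_\infty(J)=\lim_{n\to\infty}\varphi(J\setminus[1,n]),\qquad \operatorname{Exh}(\varphi)=\{J:\varphi_\infty(J)=0\}.$$

By Solecki's theorem [15], the ideals of the form $\operatorname{Exh}(\varphi)$ are exactly the *analytic P-ideals*, and this description may be taken as the definition. The sets of density zero arise from $\varphi(J)=\sup_n|J\cap[1,n]|/n$. They form a standard example of an ideal that is not $F_\sigma$.

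**Lemma 2.2** (cf. [15]). *Suppose that $\mathcal I=\operatorname{Exh}(\varphi)$ is not $F_\sigma$. There are disjoint nonempty finite sets $\Lambda_{k,n}\subset\mathbb N$ such that, for every $S\subset\mathbb N^2$,*

$$\bigcup_{(k,n)\in S}\Lambda_{k,n}\in\mathcal I\iff\{n:(k,n)\in S\}\text{ is finite for every }k. \tag{2.1}$$

*Proof.* If $\varphi_\infty\ge2\varepsilon>0$ outside $\mathcal I$, then $\mathcal I$ is the union of the closed sets $\{J:\varphi(J\setminus[1,n])\le\varepsilon\}$, which is excluded. So, after deleting initial segments, we find sets $J_k$ with $0<\varphi_\infty(J_k)\le\varphi(J_k)\le2^{-k}$.

Enumerate $\mathbb N^2$ and choose finite sets $\Lambda_{k,n}\subset J_k$, each to the right of those already chosen, with $\varphi(\Lambda_{k,n})\ge\varphi_\infty(J_k)/2$. If the $k$th section of $S$ is infinite, the union in (2.1) has $\varphi_\infty\ge\varphi_\infty(J_k)/2$. If all sections are finite, it has $\varphi_\infty\le\sum_{k>m}2^{-k}$ for every $m$. □

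Let $Z$ be separable metrizable. Call a multifunction $F:Z\rightrightarrows\mathbb R^d$ *admissible* if its values are closed and convex, possibly empty, and $\{z:F(z)\cap X\neq\emptyset\}$ is $\Pi^0_3$ for every compact $X$. The next lemma uses rational slices of a convex set, a device known in computable analysis; compare [17].

**Lemma 2.3.** *Let $F$ be admissible and $0\le e\le d$. Then $\{\dim F\ge e\}$ is $\Sigma^0_4$. Moreover, $\{\dim F=e\}$ is a countable union of $\Delta^0_5$ sets, on each of which there are maps $p_0,\dots,p_e$ of class 2 whose values are affinely independent points of $F(z)$.*

*Proof.* We have $\dim F(z)\ge e$ exactly when there are a coordinate projection $\pi:\mathbb R^d\to\mathbb R^e$, affinely independent $q_0,\dots,q_e\in\mathbb Q^e$, and $R\in\mathbb N$ such that

$$F(z)\cap\pi^{-1}(q_l)\cap B_R\ne\emptyset,\qquad l=0,\dots,e. \tag{2.2}$$

For fixed data this is a $\Pi^0_3$ condition, which proves the first assertion. Intersect it with the $\Pi^0_4$ condition $\dim F\le e$. Then $\pi$ is injective on $F(z)$, so the sets in (2.2) are singletons $\{p_l(z)\}$. By admissibility, preimages of closed sets under $p_l$ are $\Pi^0_3$. □

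The following selection lemma is the source of the upper bound in (1.6). It keeps track of two auxiliary points so that returning from the range of $A$ to $H_1$ will cost no extra limit.

**Lemma 2.4.** *Let $d\ge1$, and let $K_{k,N}:Z\rightrightarrows\mathbb R^d$ $(k,N\in\mathbb N)$ have closed graphs and convex values, increasing in $N$ and decreasing in $k$. Put*

$$G_k=\bigcup_NK_{k,N},\qquad G=\bigcap_kG_k,$$

*and suppose that $G(z)\neq\emptyset$ for all $z$. Then $Z$ is covered by countably many $\Sigma^0_{d+3}$ sets, on each of which there are maps $y',y''$ of class $d+1$ and $\theta$ of class $d+2$ such that*

$$y',y''\in G_1(z),\qquad 0\le\theta\le1,\qquad (1-\theta)y'+\theta y''\in G(z). \tag{2.3}$$

*Proof.* Intersecting with $B_N$, we may assume $K_{k,N}\subset B_N$. Put $K=\bigcap_k\overline{G_k}$. A compact set $X$ meets $K(z)$ if and only if, for every $k$, some $K_{k,N}(z)$ meets the closed $1/k$-neighbourhood of $X$. Hence $K$ is admissible. A convex subset of $\mathbb R^d$ has the same interior as its closure, so

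$$\operatorname{int}K\subset G\subset K. \tag{2.4}$$

We argue by induction on $d$.

*Step 1. The case $d=1$.* The $\Pi^0_3$ sets $\{K\cap[-R,R]\ne\emptyset\}$, $R\in\mathbb N$, cover $Z$, and we work on one of them. Write $K\cap[-R-1,R+1]=[a,b]$. All the sets $\{a\le s\}$ and $\{b\ge s\}$ are $\Pi^0_3$, so $y=(a+b)/2$ is of class 3. Either $K=\{y\}$ or $y\in\operatorname{int}K$. In both cases $y\in G$.

On the closed set where $K_{1,N}\ne\emptyset$, write $K_{1,N}=[a_N,b_N]$. The endpoints are semicontinuous, hence of class 1. Consider the subset on which both of the following hold:

- $a_N<y$, or $a_M=a_N$ for all $M\ge N$;
- $b_N>y$, or $b_M=b_N$ for all $M\ge N$.

This set is $\Sigma^0_4$. Since $y\in G_1$, every $z$ belongs to it for large $N$, and $a_N\le y\le b_N$ on it. Split it according to whether $a_N=b_N$. Take $y'=a_N$ and $y''=b_N$, with $\theta=0$ if they coincide and $\theta=(y-a_N)/(b_N-a_N)$ otherwise.

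*Step 2. A reduction for $d\ge2$.* Suppose that on a subspace of $Z$ there are maps $p_0,\dots,p_e$ of class $a\in\{1,2\}$ such that

$$G(z)\subset\operatorname{aff}\{p_0(z),\dots,p_e(z)\},\qquad a+e\le d. \tag{2.5}$$

We claim that the lemma holds on this subspace. If $e=0$, take $y'=y''=p_0$ and $\theta=0$. Otherwise let $\hat Z$ be the graph of $(p_0,\dots,p_e)$, with the topology inherited from the product. The map

$$\psi(\hat z,u)=p_0+\sum_{l=1}^eu_l(p_l-p_0)$$

is continuous on $\hat Z\times\mathbb R^e$ and affine in $u$. The preimages of the $K_{k,N}$ under $\psi(\hat z,\cdot)$ therefore satisfy the hypotheses in dimension $e$. Apply the induction hypothesis, map the resulting points forward by $\psi$, and compose with $z\mapsto\hat z$. All classes increase by at most $a$, which proves the claim.

Since $d+3\ge5$, it now suffices to cover $Z$ by countably many $\Sigma^0_5$ sets, on each of which either (2.5) holds or $G$ has a selector of class 2.

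*Step 3. Construction of the cover.* By Lemma 2.3, we may assume that $\dim K=e$ is constant and that affinely independent points $p_0,\dots,p_e\in K$ of class 2 are given. Let $p$ be their barycentre. If $e=d$, then $p\in G$ by (2.4). If $e\le d-2$, then (2.5) holds with $a=2$.

Suppose that $e=d-1$, and let $L=\operatorname{aff}K$. We have $p\in\operatorname{int}G_k$ exactly when $p$ is interior to a rational simplex with vertices in some $K_{k,N}$. This is a $\Sigma^0_3$ condition. So the set where it holds for all $k$ is $\Pi^0_4$, and $p$ is a selector there.

At any other $z$, some $G_k$ lies in a closed half-space with $p$ on its boundary. This half-space contains $K$, and $p$ is relatively interior to $K$, so its boundary is $L$. Put $F_{k,N}=K_{k,N}\cap L$. Over the graph $\hat Z$ of $(p_0,\dots,p_{d-1})$, this multifunction has closed graph. It is therefore admissible on $Z$. Also, $G\subset\bigcup_NF_{k,N}$. Two cases remain.

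(a) *The number $e'=\max_N\dim F_{k,N}$ is at most $d-2$.* For fixed $k,N,e'$, the set where the maximum equals $e'$ and is attained at $N$ is $\Delta^0_5$ by Lemma 2.3. On this set, $G\subset\operatorname{aff}F_{k,N}$. Applying Lemma 2.3 to $F_{k,N}$ gives (2.5) with $a=2$.

(b) *Some $F_{k,N}$ has dimension $d-1$.* Then there are a coordinate projection $\pi:\mathbb R^d\to\mathbb R^{d-1}$, a unit vector $\nu\in\ker\pi$, and affinely independent $q_0,\dots,q_{d-1}\in\mathbb Q^{d-1}$ such that

$$\pi|_L\text{ is injective},\qquad q_0,\dots,q_{d-1}\in\pi(F_{k,N}),\qquad K_{k,N}\subset L-[0,\infty)\nu. \tag{2.6}$$

Fix $k,N$ and these data. On $\hat Z$, the first condition is open and the second is closed. Given the first, failure of the third is $F_\sigma$: it says that, for some $m$, a point of $K_{k,N}$ lies at least $1/m$ above $L$ in the direction $\nu$. Thus (2.6) defines a $\Pi^0_4$ subset of $Z$.

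On this subset, let $p'_l$ maximize $\langle\cdot,\nu\rangle$ over $K_{k,N}\cap\pi^{-1}(q_l)$. The maximum is upper semicontinuous in the original variable $z$, so $p'_l$ is of class 1. By (2.6), the points $p'_l$ lie in $L$ and span it. Hence (2.5) holds with $a=1$ and $e=d-1$. □

## 3. Main Results

We first determine when one limit suffices. The algorithm below uses the half-spaces of the shrinking projection method [14]. The sets it produces are not convex, so we stabilize the choice of a point by a finite injury argument of the kind used in computability theory.

**Theorem 3.1.** *Let $\mathcal I$ be any ideal and $A\neq0$. Then $h(A,\mathcal I)=1$ if and only if $\mathcal I$ is $F_\sigma$.*

*Proof.* Steps 1–3 prove sufficiency, and Step 4 proves necessity.

*Step 1. The algorithm.* Write $\mathcal I=\bigcup_m\mathcal K_m$, with $\mathcal K_m$ compact and increasing. We may assume that each $\mathcal K_m$ is closed under subsets, because adding all subsets preserves compactness.

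Start with any $x_1\in H_1$ and an empty list of centres. At step $n$, evaluate $U_ix_n$ and $T_iAx_n$ for $i\le n$, and set

$$\begin{aligned}E_n(x)&=\{j:\|Ax-T_jAx_s\|>\|Ax-Ax_s\|\text{ for some }s\text{ with }j\le s\le n\},\\ D_n^m&=\{x\in B_m: E_n(x)\in\mathcal K_m,\ \|x-U_ix_s\|\le\|x-x_s\|\text{ for }i\le s\le n\}.\end{aligned} \tag{3.1}$$

Let $m_n$ be the least $m$ with $D_n^m\ne\emptyset$, and put $D_n=D_n^{m_n}$. If the current list is $(c_1,\dots,c_l)$, take the largest $k\in\{0,\dots,l\}$ for which

$$D_n\cap\bigcap_{i=1}^kB(c_i,2^{-i})\ne\emptyset. \tag{3.2}$$

Let $x_{n+1}$ be a point of least norm in this set, with ties broken by a fixed rule. Replace the list by $(c_1,\dots,c_k,x_{n+1})$.

These choices are possible. For each $J\subset[1,n]$, the condition $E_n(x)\subset J$ is a finite system of affine inequalities. So $D^m_n$ is a finite union of bounded closed convex sets, and is weakly compact. If $p\in\Omega$, nonexpansiveness gives $E_n(p)\subset E(Ap)$, and for some $m$ we have $p\in D_n^m$ for all $n$. Thus $m_n$ is nondecreasing and bounded. From some $n_0$ on, it has a constant value $m$, and the sets $D_n$ decrease.

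*Step 2. The sequence converges strongly.* We show by induction on $k$ that eventually the list has at least $k$ entries and its first $k$ entries are never discarded. Assume this for $k$, and suppose that entry $k+1$ is discarded at infinitely many later steps $n_1<n_2<\cdots$, all beyond $n_0$.

The corresponding sets $Y_t$ in (3.2) decrease. The point $y_t=x_{n_t+1}$ has least norm in $Y_t$, and

$$Y_{t+1}\cap B(y_t,2^{-k-1})=\emptyset. \tag{3.3}$$

A subsequence of $(y_t)$ converges weakly to some $y\in\bigcap_tY_t$. Since $\|y_t\|\le\|y\|$, it converges strongly. This contradicts (3.3) and completes the induction.

For each $k$, the sequence $(x_n)$ therefore eventually stays in a ball of radius $2^{-k}$. So it converges to a point $w\in\bigcap_{n\ge n_0}D_n$.

*Step 3. The limit is a solution.* Letting $s\to\infty$ in $\|w-U_ix_s\|\le\|w-x_s\|$ gives $U_iw=w$. The increasing union $J=\bigcup_nE_n(w)$ belongs to the closed family $\mathcal K_m$. For $j\notin J$, the same passage to the limit gives $T_jAw=Aw$. Hence $w\in\Omega$.

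*Step 4. Necessity.* Fix a unit vector $e\in A(H_1)$. For $J,J'\subset\mathbb N$, let all $U_i=I$, and let $T_j$ be

- the projection onto $\{\langle\cdot,e\rangle\ge1\}$ if $j\in J\setminus J'$;
- the projection onto $\{\langle\cdot,e\rangle\le-1\}$ if $j\in J'\setminus J$;
- translation by $e$ if $j\in J\cap J'$;
- the identity otherwise.

Put $t=\langle Ax,e\rangle$. Then $E(Ax)$ equals $J'$ for $t\ge1$, equals $J$ for $t\le-1$, and equals $J\cup J'$ otherwise. The instance is solvable exactly when $J\in\mathcal I$ or $J'\in\mathcal I$.

Given a tower of height one, let $t_n(J,J')=\langle Ax_n,e\rangle$. These functions are locally constant on the solvable pairs. We claim that

$$\mathcal I=\bigcup_{J'\text{ finite}}\ \bigcup_N\ \{J:t_n(J,J')\le0\text{ for all }n\ge N\}. \tag{3.4}$$

For finite $J'$, every pair $(J,J')$ is solvable, so the sets on the right are closed. If $J$ belongs to one of them, the limit $x$ has $\langle Ax,e\rangle\le0$. Hence $J\subset E(Ax)\in\mathcal I$.

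Conversely, let $J\in\mathcal I$. The continuous functions $t_n(J,\cdot)$ converge at every point of $2^{\mathbb N}$. By Baire's theorem, there are $N$ and a nonempty open set $W$ on which $|t_n(J,\cdot)-t_N(J,\cdot)|\le1/2$ for all $n\ge N$.

Choose a cofinite $J''\in W$. Since $J''\notin\mathcal I$, we have $\lim_nt_n(J,J'')\le-1$, and so $t_N(J,J'')\le-1/2$. A finite $J'\in W$ sufficiently close to $J''$ gives the same value of $t_N$. Then $t_n(J,J')\le0$ for all $n\ge N$. This proves (3.4), so $\mathcal I$ is $F_\sigma$. □

**Theorem 3.2.** *Let $\mathcal I=\operatorname{Exh}(\varphi)$ be an analytic P-ideal that is not $F_\sigma$, and let $A$ have finite rank $r\ge1$. Then*

$$h(A,\mathcal I)=r+2.$$

*The lower bound holds even if every $U_i$ is the identity and every $T_j$ is the identity or the projection onto a closed half-space.*

*Proof.* Steps 1–3 prove the upper bound, and Steps 4–6 prove the lower bound.

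*Step 1. Reduction to Lemma 2.4.* Fix countable dense subsets of $H_1$ and $H_2$. Code an instance by the truth values of all inequalities $\|U_iq-q'\|<s$ and $\|T_jq-q'\|<s$, where $q,q'$ belong to the appropriate dense set and $s$ is rational. Each bit requires one evaluation, and the code determines the instance.

Let $Z\subset2^{\mathbb N}$ be the set of codes of solvable instances. The maps $(z,x)\mapsto U_i^zx$ and $(z,y)\mapsto T_j^zy$ are continuous. Furthermore,

$$z_n\to z,\quad x_n\in C(z_n),\quad x_n\rightharpoonup x\quad\Longrightarrow\quad x\in C(z). \tag{3.5}$$

Indeed, the inequality $\|x_n-U_i^{z_n}x\|^2\le\|x_n-x\|^2$ is affine in $x_n$ after cancellation, and in the limit it gives $U_i^zx=x$.

Identify $A(H_1)$ with $\mathbb R^r$, and define

$$D_{k,N}(z)=\{y\in A(C(z)\cap B_N):\varphi(E_z(y)\setminus[1,N])\le1/k\},\qquad K_{k,N}=\operatorname{conv}D_{k,N}.$$

Failure of the inequality is witnessed by finitely many violated constraints, so it is an open condition on $(z,y)$. Together with (3.5), this shows that $D_{k,N}$ has closed graph. By boundedness and Carathéodory's theorem, so has $K_{k,N}$. These sets increase in $N$ and decrease in $k$.

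In the notation of Lemma 2.4, we have $G_1\subset A(C)$ and $A(\Omega)\subset G$. Conversely, a point $y\in K_{k,N}$ is a convex combination of points $y_0,\dots,y_r\in D_{k,N}$. Convexity of fixed point sets gives $E(y)\subset\bigcup_lE(y_l)$, so $\varphi_\infty(E(y))\le(r+1)/k$. Therefore

$$G(z)=A(\Omega(z))\neq\emptyset. \tag{3.6}$$

*Step 2. A lifting of class 1.* For $y\in A(C(z))$, let $\lambda(z,y)$ be the point of least norm in $F=C(z)\cap A^{-1}(y)$. Take $b$ in the dense subset of $H_1$ and rational $s,\rho>0$. Consider the pairs $(z,y)$ for which

$$F\cap B_s\neq\emptyset,\qquad s^2-2\langle x,b\rangle+\|b\|^2<\rho^2\quad\text{for all }x\in F\cap B_s. \tag{3.7}$$

By (3.5), meeting a fixed weakly compact set is a closed condition on $F$. So (3.7) defines the intersection of a closed set and an open set. It implies $\|\lambda-b\|<\rho$.

On the other hand, $\langle x,\lambda\rangle\ge\|\lambda\|^2$ for $x\in F$. The expression in (3.7) is thus at most

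$$s^2-2\|\lambda\|^2+\|b\|^2+2s\|b-\lambda\|.$$

For any $\rho$, condition (3.7) therefore holds when $b$ is close enough to $\lambda$ and $s>\|\lambda\|$ is close enough to $\|\lambda\|$. Hence the preimage of an open set $V$ under $\lambda$ is the union of the sets (3.7) with $B(b,\rho)\subset V$. This union is $F_\sigma$, so $\lambda$ is of class 1.

*Step 3. The tower.* On each of the sets given by Lemma 2.4, put

$$x(z)=(1-\theta)\lambda(z,y')+\theta\lambda(z,y'').$$

This map is of class $r+2$. Since $x(z)\in C(z)$ and $Ax(z)\in G(z)$, (3.6) gives $x(z)\in\Omega(z)$. By Lemma 2.1(iii), we may make the sets disjoint, and so obtain a solution map of class $r+2$ on all of $Z$.

By Lemma 2.1(ii), this map is an $(r+2)$-fold iterated limit of continuous maps $f_{n_1,\dots,n_{r+2}}:Z\to H_1$. Replace each such $f$ by the following procedure. Read bits until $f$ has oscillation less than $1/n_1$ on the members of $Z$ with the prefix read so far, and return a preassigned value of $f$ on that set. The procedure stops by continuity, and the innermost limits are unchanged. Thus $h(A,\mathcal I)\le r+2$.

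*Step 4. Systems of asymptotic inequalities.* A *system in* $\mathbb R^d$ is a countable family of pairs $(g_l,W_l)$, where $g_l$ is a nonconstant affine function on $\mathbb R^d$ and $W_l\subset2^{\mathbb N}$ is open. A pair is *active* at $z$ if $z\in W_l$. Define

$$S(z)=\{y:\text{for every }\varepsilon>0,\text{ only finitely many pairs active at }z\text{ have }g_l(y)>\varepsilon\}.$$

We claim that, for any disjoint $\Sigma^0_{d+2}$ sets $P,Q\subset2^{\mathbb N}$, some system in $\mathbb R^d$ satisfies

$$S(z)\ne\emptyset\text{ for all }z,\qquad S(z)\subset\{y_1\ge1\}\text{ for }z\in P,\qquad S(z)\subset\{y_1\le-1\}\text{ for }z\in Q. \tag{3.8}$$

For $d=1$, write $P=\bigcup_k\bigcap_nW_{k,n}$, with $W_{k,n}$ open and decreasing in $n$, and take the pairs $(2^{-k}(1-y),W_{k,n})$. If $z\in P$, they impose exactly $y\ge1$. If $z\notin P$, they impose nothing: for given $y$ and $\varepsilon$, only finitely many $k$ matter, and each has finitely many active pairs. Adding the analogous pairs for $Q$, with the functions $2^{-k}(1+y)$, proves (3.8).

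*Step 5. One more dimension gives one more Borel level.* Assume the claim for $d$, and let $P,Q$ be disjoint $\Sigma^0_{d+3}$ sets. They are built from countably many open sets $O_1,O_2,\dots$ and their complements by $d+2$ alternating layers of countable unions and intersections. Put

$$\Phi(z)=(\mathbf 1_{O_i}(z))_{i\ge1}\in2^{\mathbb N}.$$

Replacing each $O_i$ by the clopen set $\{\zeta:\zeta_i=1\}$ gives $\Sigma^0_{d+2}$ sets $P',Q'$ with $P=\Phi^{-1}(P')$ and $Q=\Phi^{-1}(Q')$. Make $P',Q'$ disjoint by Lemma 2.1(iii). Their preimages do not change, since $P\cap Q=\emptyset$. Let $(g_l,W_l)_{l\ge1}$ be a system for $P',Q'$, with solution sets $S'$.

For a finite or infinite binary word $\sigma$, let $v(\sigma)=\sum_i\sigma_i4^{-i^2}$. The numbers $M_n=4^{n^2+n}$ satisfy

$$M_n4^{-i^2}\ge4^n\quad(i\le n),\qquad M_n\sum_{i>n}4^{-i^2}\le4^{-n}. \tag{3.9}$$

We build a system in the variables $(y,t)\in\mathbb R^d\times\mathbb R$ from two groups of pairs.

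For the first group, choose clopen sets $O_{i,s}$ increasing to $O_i$, and put $v_s=\sum_{i\le s}4^{-i^2}\mathbf 1_{O_{i,s}}$. For every $s$ and each of the finitely many values $c$ of $v_s$, include the two pairs $(\pm(t-c),\{v_s=c\})$. Since $v_s(z)\to v(\Phi(z))$, this group imposes exactly

$$t=v(\Phi(z)). \tag{3.10}$$

For the second group, partition each $W_l$ into cylinders $[\sigma]$ so small that

$$|\sigma|\ge l,\qquad 4^{|\sigma|}\ge\max_{\|y\|\le l}g_l(y). \tag{3.11}$$

For each such $(l,\sigma)$, include the pair

$$g_{l,\sigma}(y,t)=g_l(y)-M_{|\sigma|}\big(t-v(\sigma)\big),\qquad W_{l,\sigma}=\bigcap_{i:\,\sigma_i=1}O_i.$$

Fix $z$ and $y$, and assume (3.10). If $(l,\sigma)$ is active, then $\sigma_i\le\Phi(z)_i$ for all $i\le|\sigma|$. If one of these inequalities is strict, (3.9) gives

$$g_{l,\sigma}(y,t)\le g_l(y)-4^{|\sigma|}.$$

By (3.11), the right side is nonpositive when $l\ge\|y\|$. For each remaining $l$, it is positive for only finitely many words $\sigma$. These pairs therefore impose no condition.

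In the other active pairs, $\sigma$ is an initial segment of $\Phi(z)$. There is exactly one such pair for each $l$ with $\Phi(z)\in W_l$, and none for the other $l$. For these pairs, (3.9) gives

$$g_l(y)-4^{-l}\le g_{l,\sigma}(y,t)\le g_l(y).$$

They impose exactly $y\in S'(\Phi(z))$. Consequently,

$$S(z)=S'(\Phi(z))\times\{v(\Phi(z))\},$$

and (3.8) holds in dimension $d+1$.

*Step 6. The lower bound.* By Lemma 2.1(iii), choose disjoint $\Sigma^0_{r+2}$ sets $P,Q\subset 2^{\mathbb N}$ that no $\Delta^0_{r+2}$ set separates. Take a system $(g_n,W_n)_{n\ge1}$ in $\mathbb R^r$ satisfying (3.8). Splitting each $W_n$ into disjoint cylinders does not change $S(z)$, so we may assume that all $W_n$ are clopen.

Let $\pi$ be the orthogonal projection of $H_2$ onto $A(H_1)=\mathbb R^r$, and take the blocks of Lemma 2.2. If $j\in\Lambda_{k,n}$ and $z\in W_n$, let $T_j^z$ be the projection onto the half-space

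$$\{y\in H_2:g_n(\pi y)\le1/k\}.$$

Let all other operators be identities. Each operator is locally constant in $z$, and (2.1) gives $\Omega(z)=A^{-1}(S(z))\ne\emptyset$.

By Lemma 2.1(ii), a tower of height at most $r+1$ would yield a solution map $x(z)$ of class $r+1$. The sets $\{z:(Ax(z))_1\ge1\}$ and $\{z:(Ax(z))_1\le-1\}$ would be disjoint $\Pi^0_{r+2}$ sets containing $P$ and $Q$, respectively. A $\Delta^0_{r+2}$ set would then separate $P$ from $Q$, a contradiction. □

**Theorem 3.3.** *Let $\mathcal I$ be an analytic P-ideal that is not $F_\sigma$, and let $A$ have infinite rank. There is a family of instances, indexed by a compact metric space, such that:*

(i) *every $U_i$ is the identity, and every $T_j$ is the identity or a half-space projection and is locally constant in the parameter;*

(ii) *no Borel map on the subspace of solvable parameters selects a solution.*

*In particular, $h(A,\mathcal I)=\infty$.*

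*Proof.* The parameter is a tree $\tau$, that is, a set of finite sequences of positive integers closed under initial segments. Choose orthonormal vectors $e_\sigma=Au_\sigma$, indexed by all finite sequences $\sigma$, and numbers $c_\sigma>0$ with $\sum c_\sigma\|u_\sigma\|<\infty$. Put $f_\sigma(y)=\langle y,e_\sigma\rangle/c_\sigma$.

Consider the following countably many requirements, each to hold for all sufficiently large $n$:

$$f_\emptyset(y)\ge1;\qquad f_\sigma(y)\le0\ \text{ if }\sigma\notin\tau;\qquad f_\sigma(y)\le\frac1m+\sum_{l=1}^nf_{\sigma l}(y). \tag{3.12}$$

There is one requirement of the second kind for each $\sigma$, void when $\sigma\in\tau$, and one of the third kind for each $\sigma$ and $m\in\mathbb N$. Enumerate them independently of $\tau$. For $j\in\Lambda_{k,n}$, let $T_j$ project onto the set defined by the $k$th requirement at $n$. All other operators are identities. Then (i) holds, and by (2.1), $x\in\Omega$ exactly when $Ax$ meets all the requirements.

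If $\tau$ has an infinite branch, then $x=\sum c_\sigma u_\sigma$, summed over the initial segments of that branch, is a solution. Conversely, let $x$ be a solution. Whenever $f_\sigma(Ax)>0$, we have $\sigma\in\tau$ and $f_{\sigma l}(Ax)>0$ for some $l$. Starting from $\emptyset$ and always taking the least such $l$ gives an infinite branch, which is a Borel function of $x$.

A Borel solution map would thus give a Borel choice of a branch $\beta(\tau)$ for every tree that has one. Extend $\beta$ to a Borel map on all trees [16, Theorem 12.2]. The trees having an infinite branch would then form the Borel set $\{\tau:\beta(\tau)\text{ is a branch of }\tau\}$. But they form a complete analytic set [16, Theorem 27.1], which is not Borel. This proves (ii). By (i), every tower would give a Borel solution map, so no tower exists. □

**Corollary 3.4.** *Let $A\neq0$, and let $\nu_n(x)$ be the number of $j\le n$ with $T_jAx\ne Ax$.*

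(i) *Fix a sequence with $1\le b_n=o(n)$. There is an iteration that converges strongly to a point $x\in C$ with $\nu_n(x)=O(b_n)$ whenever such a point exists. The implied constant need not be known.*

(ii) *Finding a point $x\in C$ with $\nu_n(x)=o(n)$, whenever one exists, takes exactly $\operatorname{rank}A+2$ limits if the rank is finite. No tower does so if the rank is infinite.*

*Proof.* For (i), use Theorem 3.1 with $\mathcal K_m=\{J:|J\cap[1,n]|\le mb_n\text{ for all }n\}$. For (ii), apply Theorems 3.2 and 3.3 to the ideal of sets of density zero. □

**Corollary 3.5.** *Suppose that both families may be faulty, so that one seeks $x$ with*

$$\{i:U_ix\ne x\}\in\mathcal I,\qquad\{j:T_jAx\ne Ax\}\in\mathcal I.$$

*One limit suffices if and only if $\mathcal I$ is $F_\sigma$. For an analytic P-ideal that is not $F_\sigma$, the least number of limits is $\dim H_1+2$, which is infinite when $H_1$ is infinite-dimensional.*

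*Proof.* For the upper bounds, apply the theorems to the linear operator $x\mapsto(x,Ax)$, whose rank is $\dim H_1$, with the operators $U_j\times T_j$ on $H_1\oplus H_2$ and identities on $H_1$.

For the lower bounds, take all $T_j=I$. What remains is (1.3) for the identity operator of $H_1$, with the $U_j$ as the possibly faulty family and no further constraints. Every lower bound above was proved with instances of this kind. □

*Remark 3.6.* These results concern the information available to an algorithm, not its running time. Step $n$ of the iteration in Theorem 3.1 uses $2n$ evaluations, as (1.2) does, but may require exponentially many convex least-norm problems. The tower in Theorem 3.2 belongs to the unrestricted model of Section 2. The lower bounds hold in that model, and hence in every more restrictive deterministic one.
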